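\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{fact}{{\sc Fact}}
\newcommand{\ECATS}{\texttt{ECATS}}
\newcommand{\FLA}{\texttt{FLA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf Tight Limits of Polynomial-Time Affine Maximizers for Airport Slot Allocation with Private Delay Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \ECATS\ mechanism of Dixit, Shakya, Jakhar and Nath allocates airport slots in which a fraction $\lambda$ of the capacity is congestion-prone. It is a truthful affine maximizer and finds the optimum in strongly polynomial time, in a model where flights are indifferent to congestion. We determine how far this approach extends when every flight has a private delay cost for each slot. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best worst-case fraction of the optimum that a polynomial-time affine maximizer with positive weights can guarantee, over airports of all sizes, is exactly $1-\lambda$. This holds even for linear delay costs and for lotteries over such mechanisms, and it is attained by closing the congestion-prone capacity. If the airport may hold flights longer than congestion requires, the exact threshold rises to $1/(1+\ln\frac1{1-\lambda})$ for nondecreasing delay costs, and to $1/(1+\lambda)$ for linear costs when $\lambda\le 1/2$. As $\lambda\to0$, every polynomial-time algorithm loses a fraction $(1-o(1))\lambda$ in the worst case unless $\mathrm P=\mathrm{NP}$.
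\end{abstract}

\smallskip\noindent
{\bf Keywords:} airport slots, delay cost, affine maximizer, maximal-in-range mechanism, lower bound.

\section{Introduction}

An airport that fills its runways to the limit serves more flights and makes each of them wait longer. Much of the cost of waiting falls on the airlines, through fuel, crew time and missed connections. This cost differs between flights and between hours of the day, and the airline knows it far better than the regulator does. A market for slots should therefore learn from the airlines both which slots they want and how crowded those slots may be.

Several truthful markets for slots have been proposed. \citet{mehta} elicit the cost of moving a flight to a later slot of fixed capacity. \citet{ball} let bids depend on the number of slots that are released, and charge Vickrey--Clarke--Groves (VCG) payments. \citet{dixit} split each slot into a congestion-free part and a congestion-prone part, the latter being a fraction $\lambda$ of the capacity. Their mechanism, \ECATS, maximizes a weighted sum of valuations minus a public congestion charge, with weights that favor remote cities. It is an affine maximizer \citep{roberts} and reduces to a matching problem, so it is truthful, optimal and strongly polynomial. In its model, however, a flight has the same value for a slot whether the slot is empty or full.

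When flights bear their own delay costs, the problem becomes welfare maximization in a congestion game with player-specific payoffs. Exact optimization in such games is hard \citep{cmnv}. \citet{bd} give a constant-factor approximation algorithm, and a truthful mechanism whose ratio deteriorates with the size of the instance. They leave room for an affine maximizer with a good constant ratio, and they do not consider a congestion-free part of the capacity.

The standard way to keep an affine maximizer tractable is to optimize exactly over a restricted range of outcomes \citep{nr}. The known computational lower bounds for this method show that a good range shatters a large structure, and then embed a hard problem in it. This approach is due to \citet{pss}, and was developed for combinatorial auctions by \citet{buchfuhrer} and \citet{dss}. \citet{qw} study the corresponding communication complexity. In those settings the hard problem is encoded in valuations for bundles. A flight wants only one slot, and shattering its choices is not enough. The range of all uncongested schedules lets many flights choose their slots freely, and it is optimized by a matching algorithm. A lower bound must control the congestion levels of the slots and the choices of the flights together.

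\subsection*{Our Contributions}

We find the best guarantee of the \ECATS\ approach as a function of $\lambda$ in two regimes. \emph{Without holding}, the delay in a slot is the congestion level defined by \citet{dixit}. \emph{With holding}, the airport may announce a delay for a slot and enforce it even if fewer flights come. Delay costs may depend on both the flight and the slot. The first two results assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and apply to polynomial-time affine maximizers with positive weights and to lotteries over them.
\begin{itemize}
\item Without holding, the best ratio is exactly $1-\lambda$ for every rational $\lambda\in(0,1)$, even for linear delay costs (Theorems~\ref{thm:upper} and~\ref{thm:nohold}). In the worst case, these mechanisms gain nothing from the congestion-prone capacity. A polynomial-time algorithm that ignores incentives does strictly better for every $\lambda$ (Corollary~\ref{cor}).
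\item With holding, the best ratio is exactly $1/(1+\ln\frac1{1-\lambda})$. For linear delay costs and $\lambda\le1/2$ it is exactly $1/(1+\lambda)$ (Theorems~\ref{thm:upper} and~\ref{thm:hold}).
\item Each of these ratios is attained by a deterministic, truthful, individually rational and strongly polynomial mechanism (Theorem~\ref{thm:truth}).
\item As $\lambda\to0$, the loss of these mechanisms is optimal to first order among all polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:all}).
\end{itemize}
For $\lambda=0.2$, the value in the experiments of \citet{dixit}, the three thresholds are $4/5$, $0.8175\ldots$ and $5/6$. The mechanisms are simple, and the main contribution is the pair of matching lower bounds. To our knowledge, these are the first tight bounds for affine maximizers when agents have private costs of congestion.

Section~\ref{sec:model} gives the model and Section~\ref{sec:mech} the mechanisms. Section~\ref{sec:results} proves the bounds, and Section~\ref{sec:concl} concludes.

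\section{The Model}\label{sec:model}

Fix a rational $\lambda\in(0,1)$. There are slots $S=\{1,\dots,n\}$ and flights, or \emph{movements}, $M=\{1,\dots,m\}$. Slot $j$ has capacity $C_j$ and congestion-free capacity $T_j=(1-\lambda)C_j$, both positive integers. An allocation places each movement in at most one slot, so that the load $x_j$ of slot $j$ is at most $C_j$. The congestion of slot $j$ is $e_j=(x_j-T_j)^+$. The weights $\rho_i>0$ and the congestion charge $g\ge0$ are public.

\subsection{Private Delay Costs}

A \emph{schedule} $o$ is an allocation together with an integer \emph{level} $\ell_j$ for each slot. Movements in slot $j$ suffer the delay $\ell_j-T_j$. Without holding, $\ell_j=\max(T_j,x_j)$, so the delay is $e_j$. With holding, any level with $\max(T_j,x_j)\le\ell_j\le C_j$ is allowed.

For each slot $j$, movement $i$ privately knows a valuation $v_{ij}\ge0$ and a nondecreasing delay cost $D_{ij}$ with $D_{ij}(0)=0$. Its value for a schedule is
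\[
v_i(o)=v_{ij}-D_{ij}(\ell_j-T_j)\qquad\text{if $o$ places $i$ in $j$,}
\]
and zero if $i$ is not placed. Its utility is its value minus its payment. Delay costs are \emph{linear} if $D_{ij}(e)=d_{ij}e$ for some \emph{rate} $d_{ij}\ge 0$. They are given as tables, and capacities are counted in unary. The social utility is
\[
W(o)=\sum_{i\in M}\rho_iv_i(o)-g\sum_{j\in S}e_j .
\]
Its maximum, $\OPT$, is the same in both regimes, because holding never raises a value. With zero delay costs, $W$ is the objective of \ECATS.

\subsection{Desirable Properties}

A mechanism maps reports to a schedule and payments. It is \emph{truthful} if reporting truthfully maximizes each movement's utility whatever the others report. It is \emph{individually rational} if that utility is never negative. It has \emph{ratio} $\alpha$ if its expected social utility is at least $\alpha\cdot\OPT$ on every instance with the given $\lambda$.

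\begin{definition}[Polynomial Affine Maximizer]
A mechanism is an \emph{affine maximizer} if the public data determine a set $\R$ of schedules (the \emph{range}), weights $\kappa_i>0$ and offsets $\psi(o)$, such that the mechanism always returns a maximizer of $\sum_i\kappa_iv_i(o)+\psi(o)$ over $\R$. It is \emph{polynomial} if it runs in polynomial time and its weights and offsets are rationals of polynomial length.

A \emph{polynomial lottery} draws a random string, of length polynomial in the size of the public data, and then runs an affine maximizer determined by that string. The same polynomial bounds apply to all strings.
\end{definition}

The weights $\kappa_i$ need not equal $\rho_i$. Every polynomial affine maximizer is a polynomial lottery.

\section{The Proposed Mechanism}\label{sec:mech}

For a finite set $\Theta\subset[1-\lambda,1]$, the \emph{fixed-level auction} $\FLA(\Theta)$ runs \ECATS\ once for each $\theta\in\Theta$, with the delays fixed in advance. We use
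\[
\Theta_0=\{1-\lambda\},\qquad \Theta_1=\{1-\lambda,1\},\qquad \Theta_2=\{k/C_j: j\in S,\ k=T_j,\dots,C_j\}.
\]

\paragraph{Allocation} The range consists of the schedules that have $\ell_j=\lceil\theta C_j\rceil$ for all $j$, for some $\theta\in\Theta$. The mechanism returns a schedule $o^*$ that maximizes the reported $W$ over this range. Note that $\FLA(\Theta_0)$ never congests a slot and needs no holding.

\paragraph{Payment} Let $W_{-i}$ be the largest reported social utility of a schedule in the range that does not place $i$. In terms of the reports, movement $i$ pays
\[
p_i=\frac1{\rho_i}\Big(W_{-i}-\big(W(o^*)-\rho_iv_i(o^*)\big)\Big).
\]

\section{Theoretical results}\label{sec:results}

We begin with the guarantees of the mechanism. The proofs of Theorem~\ref{thm:truth} and of two combinatorial lemmas are in the appendix.

\begin{theorem}\label{thm:truth}
For each of $\Theta_0,\Theta_1,\Theta_2$, the fixed-level auction is truthful, individually rational and strongly polynomial.
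\end{theorem}

Write $\beta(\lambda)=1/(1+\ln\frac1{1-\lambda})$.

\begin{theorem}\label{thm:upper}
$\FLA(\Theta_0)$ has ratio $1-\lambda$, and $\FLA(\Theta_2)$ has ratio $\beta(\lambda)$. If delay costs are linear and $\lambda\le1/2$, then $\FLA(\Theta_1)$ has ratio $1/(1+\lambda)$.
\end{theorem}
\begin{proof}
Take an optimal schedule without holding. Let $k_j$ be the level of slot $j$ and $W_j$ its contribution to $W$. Then $W_j\ge0$, since the slot could be emptied.

At any level $k$ with $T_j\le k\le k_j$, the slot can earn at least $(k/k_j)W_j$ from its own movements. This is clear if $k_j=T_j$. Otherwise the load is $k_j$, and we keep the $k$ movements of largest weighted value. Their delay does not increase, and $k-T_j\le(k/k_j)(k_j-T_j)$. Taking $k=T_j$ proves the first claim.

For the second claim, draw $\theta$ with an atom $\beta=\beta(\lambda)$ at $1-\lambda$ and density $\beta/\theta$ on $(1-\lambda,1]$. Every resulting level vector is also given by a member of $\Theta_2$. Empty slot $j$ if $\theta>k_j/C_j$, and otherwise proceed as above. Its expected contribution is at least
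\[
W_j\,\frac{\beta C_j}{k_j}\Big(1-\lambda+\int_{1-\lambda}^{k_j/C_j}d\theta\Big)=\beta W_j .
\]

For the third claim, let $W_j^0$ and $W_j^1\ge0$ be the most that slot $j$ can earn from its own movements at levels $T_j$ and $C_j$. It suffices to show $W_j\le W_j^0+\lambda W_j^1$, which is clear if $k_j=T_j$. Otherwise put $V=\sum\rho_iv_{ij}$ and $D=g+\sum\rho_id_{ij}$, with sums over the movements in the slot. Then $W_j=V-De_j$ and $W_j^0\ge VT_j/k_j$. Since $e_j\le\lambda C_j\le T_j\le k_j$, we also have $W_j^1\ge V-Dk_j$. Hence
$W_j-W_j^0\le(e_j/k_j)(V-Dk_j)\le\lambda W_j^1$.
\end{proof}

Our main results show that none of these ratios can be improved.

\begin{theorem}\label{thm:hold}
Suppose that holding is allowed and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. No polynomial lottery has a constant ratio above $\beta(\lambda)$. If delay costs are restricted to be linear, none has a constant ratio above $1/(1+\lambda)$.
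\end{theorem}

\begin{theorem}\label{thm:nohold}
Suppose that holding is not allowed and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. No polynomial lottery has a constant ratio above $1-\lambda$, even if delay costs are restricted to be linear.
\end{theorem}

Both proofs show that a better range must set the levels of many slots independently, while still letting some movements choose among those slots. Exact optimization over such a range solves a covering problem.

\subsection{Tools}

We use two published results. The first is due to \citet{dgkr}. The bounded-degree form is stated in \citet[Theorem~5 of the arXiv version]{gl}.

\begin{fact}\label{fact:vc}
For every $\eta>0$ there are integers $r,\Delta$ for which the following problem $\Gap(\eta)$ is NP-hard. Given an $r$-uniform hypergraph with $\nu$ vertices and maximum degree at most $\Delta$, distinguish the two cases:
\begin{itemize}
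\item YES: some set of at most $\eta\nu$ vertices meets every edge;
\item NO: every set of more than $\eta\nu$ vertices contains an edge.
\end{itemize}
\end{fact}

In the NO case every vertex set $X$ contains at least $|X|-\eta\nu$ edges, because deleting one vertex from each of them leaves no edge.

The second result is a weakened form of the Sauer--Shelah lemma of \citet[Theorem~1.5 of the arXiv version]{dss}. Let $\mathcal H$ be a set of maps $G\to Z$, and let $b\ge1$. A \emph{$b$-box of dimension $t$} is a set of $t$ elements $i\in G$ with lists $Z_i\subseteq Z$ of size greater than $b$, such that every choice from the lists extends to a member of $\mathcal H$.

\begin{fact}\label{fact:box}
If $\mathcal H$ has no $b$-box of dimension $t$, then $|\mathcal H|\le b^{|G|}\big(|G|2^{|Z|}+1\big)^t$.
\end{fact}

Next, let $\Lambda$ be an alphabet in which each letter is positive, negative or unsigned. Let $\mathcal W\subseteq\Lambda^n$ be a set of words. A \emph{cube of dimension $d$} consists of $d$ positions, each with one positive and one negative letter, such that all $2^d$ combinations occur in $\mathcal W$. A set of positions \emph{fits} a word if it contains every position with a positive letter and none with a negative letter. The following lemma adapts the disambiguation argument of \citet{ahhm} to large alphabets, in the spirit of \citet{abch}.

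\begin{lemma}\label{lem:cube}
If $\mathcal W$ has no cube of dimension $d$, there is a family of at most $2^{d\log_2^2(n|\Lambda|^2+1)}$ sets such that every word of $\mathcal W$ is fitted by one of them.
\end{lemma}

The last tool is a form of dependent random choice \citep[see][]{fs}.

\begin{lemma}\label{lem:drc}
For all $c\in(0,1)$ and $r$ there is $c'\in(0,1)$ with the following property. If $J$ is large enough and the sets $\Gamma_j\subseteq F$, $j\in J$, have size at least $c|F|$, then there are at least $\sqrt{|J|}$ indices such that any $r$ of their sets share at least $c'|F|$ elements.
\end{lemma}

\subsection{The structure of a good range}

Let $N$ be a large integer. Constants are independent of $N$. We use the airport with
\[
n=QN^{100},\qquad C_j=C=QN^{20},\qquad T=(1-\lambda)C,\qquad m=nC,
\]
where the constant $Q$ clears the denominators of the rational constants used below. We take $\rho_i=1$ and $g=0$. Other public values can be handled by multiplying the test reports below by a large multiple of $1/\rho_i$.

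For each large $N$ we construct a circuit of size polynomial in $N$ that solves $\Gap(\eta)$ on hypergraphs with at most $N$ vertices, where $\eta$ is one of at most two constants. This implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. The circuit calls an affine maximizer with range $\R$. If the report of each $i$ is multiplied by a large multiple of $1/\kappa_i$, the call maximizes the \emph{total value} $\sum_iv_i(o)$ over $\R$ up to any prescribed constant additive error. This removal of weights and offsets is folklore \citep[see][]{qw}.

A \emph{target map} is a map $\sigma:M\to S$ that sends exactly $C$ movements to each slot. A schedule \emph{follows} a partial map $\varphi$ from $M$ to $S$ if it places each $i$ in the domain of $\varphi$ in slot $\varphi(i)$. Given sets $\Gamma_j$ of movements, we call $\varphi$ a \emph{routing} if $i\in\Gamma_{\varphi(i)}$ throughout its domain.

\begin{lemma}\label{lem:panel}
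For all rational $\gamma,\delta\in(0,1)$ there are constants $K,c>0$ such that the following holds for large $N$. Suppose that a schedule $o_\sigma\in\R$ is given for each $\sigma$ in a fraction at least $\delta$ of the target maps. Let $\ell(\sigma)$ be its level vector, and let $y_j(\sigma)$ count the movements of $\sigma^{-1}(j)$ that it places in $j$.

Then there are a pair $(\ell,y)=(\ell(\sigma),y(\sigma))$, for one of these $\sigma$, and a sequence of at most $K$ \emph{panels}. A panel consists of a set $F$ of $\gamma C/2$ movements and, for each $j\in S$, a set $\Gamma_j\subseteq F$ and a \emph{block} $B_j\subseteq M$. They have these properties.
\begin{enumerate}
\item[(a)] In each panel, $F,B_1,\dots,B_n$ are pairwise disjoint and $y_j-\gamma C\le|B_j|\le C$.
\item[(b)] For each panel and each of its routings, some schedule in $\R$ has level vector $\ell$, follows the routing and places every $B_j$ in $j$.
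\item[(c)] Call $j$ \emph{covered} if $|\Gamma_j|\ge c|F|$ in some panel. At most $\gamma n$ slots with $y_j\ge\gamma C$ are not covered.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $(C+1)^{2n}$ pairs $(\ell,y)$. For large $N$, one of them is therefore shared by a fraction at least $2^{-m}$ of all target maps. Fix it. Put $u=\gamma C$ and $c=6^{-1/\gamma^2}/(4\ee)$. Let $Z$ be the set of slots with $y_j\ge u$ that are not yet covered, and suppose $z=|Z|>\gamma n$. We construct a panel that covers at least $cz$ of them. Repeating this at most $K=\lceil1/(c\gamma)\rceil$ times proves the lemma.

For each $\sigma$ with the fixed pair, let $Y$ be the set of movements that $o_\sigma$ places at their targets. Choose $G\subseteq Y$ to consist of exactly $u$ movements for each slot of $Z$. There are at most $3^m$ pairs $(Y,G)$, so one pair is shared by a set $\Sigma$ that contains a fraction at least $6^{-m}$ of all target maps.

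Consider the target maps that send exactly $u$ members of $G$ to each slot of $Z$, and group them by their restriction to $M\setminus G$. Every group has $(uz)!/(u!)^z\ge(z/\ee)^{|G|}$ members. In some group, a fraction at least $6^{-m}$ of the members lie in $\Sigma$. Let $\mathcal H$ be the set of their restrictions to $G$. Since $|G|=uz\ge\gamma^2m$,
\[
|\mathcal H|\ge6^{-m}(z/\ee)^{|G|}\ge(4cz)^{|G|}.
\]
For large $N$ we have $(|G|2^z+1)^{u/2}<2^{uz}$. By Fact~\ref{fact:box}, $\mathcal H$ has a $2cz$-box of dimension $u/2$.

Let $F$ be the set of movements of this box, and let $\Gamma_j$ consist of those whose list contains $j$. Let $B_j$ consist of the movements of $Y\setminus G$ with target $j$, which is the same set throughout the group. Then (a) holds. Every routing extends to a choice from the lists, which gives (b). Finally, $\sum_{j\in Z}|\Gamma_j|>2cz|F|$, so at least $cz$ slots of $Z$ have $|\Gamma_j|\ge c|F|$.
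\end{proof}

We record the output of Lemma~\ref{lem:panel} as a \emph{panel word} of length $n$. Its $j$-th letter lists $\ell_j$, $y_j$ and the triple $(F,\Gamma_j,B_j)$ of every panel. A letter takes $O(C\log n)$ bits, and it shows whether $j$ is covered. For $d=N^{50}$, the bound in Lemma~\ref{lem:cube} is therefore
\begin{equation}\label{eq:few}
2^{O(N^{90}\log^2N)}=2^{o(n)} .
\end{equation}

A \emph{board at level $k$}, where $k\ge T$, consists of a set $J$ of slots, a set $F$ of movements, and sets $\Gamma_j\subseteq F$ and $B_j\subseteq M$ for $j\in J$. We require that $F$ and the $B_j$ are pairwise disjoint, that $k+\gamma C\le|B_j|\le C$, and that $|\Gamma_j|/|F|$ is bounded below by a positive constant.

\paragraph{From a cube to a board} Suppose that a set of panel words has a cube of dimension $N^{50}$ whose positive letters satisfy $y_j\ge k+2\gamma C$. Suppose also that all its letters of one specified sign are covered. Let $J$ be a set of at least $N^{50}/K$ positions at which that letter is covered by the panel with the same index $q$.

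All letters of a word list the same sets $F$, and any two letters at different positions of the cube occur in a common word. So all letters of the cube have the same set $F$ in panel $q$. From panel $q$, take $\Gamma_j$ as in the letter of the specified sign and $B_j$ as in the positive letter. The positive letters occur together in one word, so Lemma~\ref{lem:panel}(a) shows that the result is a board at level $k$.

\medskip
Given $\gamma$, let $r_1,\Delta_1$ be the constants of Fact~\ref{fact:vc} for $\eta_1=\gamma/16$, and put $\mu=\gamma/(16\Delta_1)$.

\begin{definition}[Quiet Board]
A board at level $k$ is \emph{quiet} if, for every $U\subseteq J$ and every routing $\varphi$ into $U$, some schedule in $\R$ follows $\varphi$, has level at most $k+\mu C$ in every slot used by $\varphi$, and places $B_j$ in $j$ for all $j\in J\setminus U$.
\end{definition}

\begin{lemma}\label{lem:quiet}
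Let $N$ be large, and suppose that $\R$ has a quiet board at level $k$ with $|J|,|F|\ge N^2$. Then a polynomial-size circuit solves $\Gap(\eta_1)$ on at most $N$ vertices. If $k=T$, the circuit reports only linear delay costs.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:drc}, there are $N$ slots of $J$ such that any $r_1$ of their sets $\Gamma_j$ share $\Omega(N^2)$ movements. The circuit stores these slots with their sets $\Gamma_j$ and $B_j$. Given a hypergraph with $\nu\le N$ vertices and edge set $E$, it identifies the vertices with stored slots. Since $|E|\le\Delta_1\nu$, it can greedily give each edge its own movement, lying in $\Gamma_j$ for every vertex $j$ of that edge.

For each vertex $j$, the movements of $B_j$ have valuation $1/|B_j|$ for slot $j$. The movement of an edge has valuation $\gamma/2$ and delay cost $(\ell_j-k)^+/C$ in each slot $j$ of that edge. All other valuations and delay costs are zero. Put $V_0=\nu+\gamma|E|/2$.

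In the YES case, let $U$ be the small set that meets every edge, and route each edge to one of its vertices in $U$. The board supplies a schedule in $\R$ of total value at least $V_0-\eta_1\nu-\mu|E|\ge V_0-\gamma\nu/8$.

In the NO case, take any schedule and let $X$ be the set of vertices with level at least $k+\gamma C/2$. A vertex outside $X$ misses at least $\gamma C/2$ members of its block, and so loses at least $\gamma/2$. The movement of an edge inside $X$ has value at most zero, and there are at least $|X|-\eta_1\nu$ such edges. The total value is thus at most
\[
V_0-\tfrac\gamma2(\nu-|X|)-\tfrac\gamma2(|X|-\eta_1\nu)\le V_0-\gamma\nu/4 .
\]
One call to the affine maximizer distinguishes the two cases.
\end{proof}

\paragraph{Fixing the lottery} Both proofs use test instances $I(\tau,\sigma)$, where $\tau$ is a random labeling of the slots and $\sigma$ is an independent uniform target map. Suppose that a polynomial lottery has ratio $\alpha+2\varepsilon$, with $\varepsilon>0$ rational. Call a run \emph{successful} if $W\ge(\alpha+\varepsilon)\OPT$. Since $W\le\OPT$, the probability of success on each instance is at least $\varepsilon$. Fix a random string that succeeds with probability at least $\varepsilon$ over $(\tau,\sigma)$, and let $\R$ be its range.

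Call $\tau$ \emph{good} if the run succeeds for a fraction at least $\varepsilon/2$ of the maps $\sigma$. Then $\Pr[\tau\text{ is good}]\ge\varepsilon/2$. For each good $\tau$ we apply Lemma~\ref{lem:panel} to the successful runs, with $\delta=\varepsilon/2$, and obtain the \emph{word of $\tau$}.

\subsection{The lower bound with holding}

\begin{proof}[Proof of Theorem~\ref{thm:hold}]
Fix an integer $L\ge1$ and let $k_a=(1-\lambda+a\lambda/L)C$ for $a=0,\dots,L$. Put
\[
\alpha=\Big(1+\sum_{a<L}\big(1-k_a/k_{a+1}\big)\Big)^{-1},\qquad
\pi_a=\alpha\big(1-k_a/k_{a+1}\big)\ \ (a<L),\qquad \pi_L=\alpha .
\]
For $L=1$ we have $\alpha=1/(1+\lambda)$, and $\alpha\to\beta(\lambda)$ as $L\to\infty$. It suffices to exclude every ratio $\alpha+2\varepsilon$, using only linear delay costs when $L=1$. The numbers $\pi_a$ sum to one, and a telescoping sum gives
\begin{equation}\label{eq:equal}
\sum_{a'\ge a}\pi_{a'}\,\frac{k_a}{k_{a'}}=\alpha\qquad\text{for every }a .
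\end{equation}

Draw the labels $\tau_j$ independently from $\pi$. In $I(\tau,\sigma)$, a movement with target $j$ has valuation $1/k_{\tau_j}$ and delay cost $(\ell_j-k_{\tau_j})^+$ in slot $j$. Its other valuations and costs are zero. These costs are linear when $L=1$. Slot $j$ contributes at most $1$, and it contributes nothing positive if $\ell_j>k_{\tau_j}$. We have $\OPT=n$, so the word of a good $\tau$ satisfies
\begin{equation}\label{eq:score}
\sum_{j:\ \ell_j\le k_{\tau_j}}\frac{y_j}{k_{\tau_j}}\ge(\alpha+\varepsilon)n .
\end{equation}

Take $\gamma=\varepsilon(1-\lambda)/6$. For $a<L$, call a letter \emph{$a$-negative} if it is covered and $\ell_j\le k_a$, and \emph{$a$-positive} if $y_j\ge k_a+2\gamma C$. No letter is both, because $y_j\le\ell_j$. We claim that, for some $a$, the words of the good labelings have a cube of dimension $N^{50}$ with these signs.

Suppose not. By Lemma~\ref{lem:cube} and \eqref{eq:few}, for every $a<L$ each word is fitted by a set $P_a$ from a fixed family of $2^{o(n)}$ sets. Let $\hat\ell_j$ be the least $k_a$ with $a<L$ and $j\notin P_a$, or $C$ if there is none. There are only $2^{o(n)}$ possible vectors $\hat\ell$.

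A position outside $P_a$ is not $a$-positive, so $y_j\le\hat\ell_j+2\gamma C$ for every $j$. If $j$ is covered and $\ell_j\le k_{\tau_j}$, then either $\tau_j=L$ or the letter is $\tau_j$-negative. In both cases $\hat\ell_j\le k_{\tau_j}$. The uncovered slots have $y_j<\gamma C$, apart from at most $\gamma n$ slots that each contribute at most $1$ to \eqref{eq:score}. Hence
\[
\sum_{j:\ \hat\ell_j\le k_{\tau_j}}\frac{\hat\ell_j}{k_{\tau_j}}
\ \ge\ \Big(\alpha+\varepsilon-\frac{2\gamma}{1-\lambda}-\gamma\Big)n\ \ge\ \Big(\alpha+\frac\varepsilon2\Big)n .
\]
For a fixed $\hat\ell$, the left side is a sum of $n$ independent variables in $[0,1]$, each of mean $\alpha$ by \eqref{eq:equal}. By the inequality of \citet{hoeffding}, the display holds with probability at most $\exp(-\varepsilon^2n/2)$. A union bound over $\hat\ell$ contradicts $\Pr[\tau\text{ is good}]\ge\varepsilon/2$. This proves the claim.

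The cube gives a board at level $k_a$, with the sets $\Gamma_j$ taken from the negative letters. For $U\subseteq J$, choose a word that has the cube's negative letters on $U$ and its positive letters on $J\setminus U$. Lemma~\ref{lem:panel}(b), applied to that word, shows that the board is quiet. When $L=1$ its level is $k_0=T$. Lemma~\ref{lem:quiet} completes the proof.
\end{proof}

\subsection{The lower bound without holding}

A ratio just above $1-\lambda$ first yields movements that can choose among \emph{congested} slots. We then distinguish two cases. If the range also lets them choose among lightly loaded slots, it has a quiet board. If it does not, serving them requires paying to congest slots, which is again a covering problem.

\begin{proof}[Proof of Theorem~\ref{thm:nohold}]
Let $\alpha=1-\lambda$, and suppose that the ratio is $\alpha+2\varepsilon$. Put $\pi=\varepsilon(1-\lambda)/8$ and $\gamma=\varepsilon\pi/4$.

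\medskip\noindent\emph{Step 1: a board of congested slots.}
Let $\tau$ be a uniformly random set of $\pi n$ slots. In $I(\tau,\sigma)$, a movement whose target is in $\tau$ has valuation $1/C$ for its target, valuation zero elsewhere, and no delay costs. Every other movement has zero valuations and delay rate $n$ in all slots. Thus $\OPT=\pi n$.

A successful run has $W>0$, so its congested slots contain only movements of the first kind. Without holding, a slot with $\ell_j>T$ contains more than $T$ movements. The word of a good $\tau$ therefore has at most $\pi n/(1-\lambda)$ positions with $\ell_j>T$. It also satisfies $\sum_{j\in\tau}y_j\ge(T+\varepsilon C)\pi n$. So at least $\varepsilon\pi n/2$ slots of $\tau$ have $y_j\ge T+\varepsilon C/2\ge T+2\gamma C$.

Call a letter positive if it is covered and $y_j\ge T+2\gamma C$, and negative if $\ell_j=T$. By Lemma~\ref{lem:panel}(c), every set $P$ that fits the word of a good $\tau$ satisfies
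\[
|P|\le\pi n/(1-\lambda),\qquad |P\cap\tau|\ge\varepsilon\pi n/4 .
\]
For a fixed $P$ of this size, the mean of $|P\cap\tau|$ is at most $\varepsilon\pi n/8$. By Hoeffding's inequality for sampling without replacement, the second inequality then has probability $2^{-\Omega(n)}$. So $2^{o(n)}$ sets cannot fit all the words. By Lemma~\ref{lem:cube} and \eqref{eq:few}, there is a cube of dimension $N^{50}$.

The cube gives a board $(J,F,\Gamma,B)$ at level $T$, with the sets $\Gamma_j$ taken from the positive letters. Here $|F|=\gamma C/2$. Lemma~\ref{lem:panel}(b), applied to a word with the cube's positive letters on $U$ and its negative letters on $J\setminus U$, gives the following property.
\begin{quote}
$(*)$ For every $U\subseteq J$ and every routing $\varphi$ into $U$, some schedule in $\R$ follows $\varphi$, places $B_j$ in $j$ for all $j\in U$, and has level $T$ throughout $J\setminus U$.
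\end{quote}

\noindent\emph{Step 2: two cases.}
Let $r_2,\Delta_2$ be the constants of Fact~\ref{fact:vc} for $\eta_2=\mu^2/4$, and let $h=N^{10}$. By Lemma~\ref{lem:drc}, there is a set $J'\subseteq J$ of $2h$ slots such that any $r_2$ of their sets $\Gamma_j$ share at least $c'|F|$ movements. Put $c_1=c'/(32\ee\Delta_2)$.

Let $H\subset J'$ have size $h$. Call a partial map from $F$ to $J'\setminus H$ \emph{$H$-quiet} if some schedule in $\R$ follows it, has level at most $T+\mu C$ in every slot that the map uses, and places $B_j$ in $j$ for all $j\in H$. Restrictions of $H$-quiet maps are $H$-quiet. Call $H$ \emph{flexible} if there is a set $F_H\subseteq F$ of $N^2$ movements, each with a list of more than $c_1h$ slots of $J'\setminus H$, such that every choice from the lists is $H$-quiet.

\medskip\noindent\emph{Case 1: every $H$ is flexible.}
For each $H$, fix such a set and such lists, and form a word with positions $J'$. Positions in $H$ receive one fixed positive letter. For $j\notin H$, let $\Gamma^H_j$ be the set of movements whose list contains $j$. If $|\Gamma_j^H|\ge c_1N^2/2$, position $j$ receives the negative letter $(F_H,\Gamma^H_j)$. Otherwise it receives one fixed unsigned letter. Since $\sum_j|\Gamma^H_j|>c_1hN^2$, at least $c_1h/2$ positions are negative. A letter takes $O(N^2\log N)$ bits.

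Suppose that these words have no cube of dimension $N^5$. By Lemma~\ref{lem:cube}, they are fitted by $2^{O(N^9\log^2N)}=2^{o(h)}$ sets. A set that fits the word of $H$ contains $H$ and has size at most $2h-c_1h/2$. Therefore $\binom{2h}{h}\le2^{2h-c_1h/2+o(h)}$, which is false for large $N$.

So there is a cube, on a set $J''$ of $N^5$ positions. Its negative letters occur in one word, so they have the form $(F',\Gamma'_j)$ with a common $F'$. Together with the blocks $B_j$, they form a board at level $T$. Given $U\subseteq J''$, take an $H$ whose word has the cube's negative letters on $U$ and is positive on $J''\setminus U$. Then $J''\setminus U\subseteq H$, and every routing into $U$ along the sets $\Gamma'_j$ extends to a choice from the lists of $H$. The board is thus quiet, and Lemma~\ref{lem:quiet} solves $\Gap(\eta_1)$ using linear delay costs.

\medskip\noindent\emph{Case 2: some $H$ is not flexible.}
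Put $V=J'\setminus H$, $s=8N^2$ and $w=sh/4=2hN^2$. For each $G\subseteq F$ of size $w$, the $H$-quiet maps $G\to V$ have no $c_1h$-box of dimension $N^2$. By Fact~\ref{fact:box}, their number is at most
\begin{equation}\label{eq:quietcount}
(c_1h)^w(w2^h+1)^{N^2}\le(2c_1h)^w .
\end{equation}

We solve $\Gap(\eta_2)$ with a randomized circuit that stores $H$, $V$ and the board. Given a hypergraph with at most $N$ vertices, place as many disjoint copies of it on $V$ as possible. They occupy at least $h-N$ slots. For each edge of each copy, draw $s$ movements one at a time, uniformly among the unused movements that lie in $\Gamma_j$ for all vertices $j$ of that edge. There are at most $s\Delta_2h=O(N^{12})$ draws, so each draw has at least $c'|F|/2$ options.

Call the draws \emph{bad} if some $H$-quiet map sends each of $w$ drawn movements to a vertex of its own edge. Fix a map $\varphi$ with a domain of size $w$. For each $i$ in the domain, at most $\Delta_2s$ draws belong to edges that contain $\varphi(i)$. Given the past, a draw returns a prescribed movement with probability at most $2/(c'|F|)$. By \eqref{eq:quietcount},
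\[
\Pr[\text{bad}]\le\Big(\frac{\ee|F|}{w}\Big)^w(2c_1h)^w\Big(\frac{2\Delta_2s}{c'|F|}\Big)^w
=\Big(\frac{16\ee c_1\Delta_2}{c'}\Big)^w=2^{-w}.
\]

The circuit makes the following reports, with $A=hC^2$. Each movement of $B_j$, for $j\in H$, has valuation $A$ for slot $j$. Each drawn movement has valuation $A$ for the slots of its edge. Let $m'$ be the number of movements of these two kinds. All other valuations are zero. Every movement of $M$ has delay rate $1$ in the slots of $V$ and rate $0$ elsewhere. Total values are integers, so one call finds their exact maximum over $\R$. The circuit accepts if this maximum is at least $Am'-\eta_2hC^2$.

In the YES case, a set $U_0\subseteq V$ of at most $\eta_2h$ slots meets every edge. Route each drawn movement to a vertex of its edge in $U_0$, and apply $(*)$ with $U=H\cup U_0$. All $m'$ movements receive a slot that they value. Delay costs arise only in $U_0$, and are at most $C^2$ per slot. So the circuit accepts.

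In the NO case, suppose that the circuit accepts. Then all $m'$ movements receive a slot that they value, and the total delay cost is at most $\eta_2hC^2$. A slot of $V$ with level above $T+\mu C$ has both load and delay above $\mu C$. There are thus at most $\eta_2h/\mu^2=h/4$ such slots. The other vertices of the copies contain at least $3h/4-N-\eta_2h\ge h/4$ edges. These edges have at least $w$ movements, and their placement is an $H$-quiet map. So the draws were bad.

The circuit therefore errs with exponentially small probability. By the usual amplification and fixing of random bits \citep{adleman}, a deterministic circuit of polynomial size solves the same problem.

For every large $N$, we have solved $\Gap(\eta_1)$ or $\Gap(\eta_2)$ on at most $N$ vertices. Both are NP-hard, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

An algorithm that ignores incentives can compute the allocation of $\FLA(\Theta_2)$ and then drop the holding, which does not decrease $W$. Since $\ln\frac1{1-\lambda}<\frac\lambda{1-\lambda}$, we have $\beta(\lambda)>1-\lambda$. This gives a separation.

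\begin{corollary}\label{cor}
Suppose that holding is not allowed and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every rational $\lambda\in(0,1)$, some polynomial-time algorithm has a strictly better ratio than every polynomial lottery. The quotient of the two ratios is unbounded as $\lambda\to1$.
\end{corollary}

\subsection{A lower bound for all algorithms}

All three ratios in Theorem~\ref{thm:upper} equal $1-\lambda+O(\lambda^2)$. Our last result shows that the first-order term cannot be improved even when incentives are ignored.

\begin{theorem}\label{thm:all}
For every $\xi\in(0,1)$ there is $\lambda_0>0$ such that, for every rational $\lambda\in(0,\lambda_0)$, achieving ratio $1-(1-\xi)\lambda$ is NP-hard. This holds in both regimes, with linear delay costs and constant capacities.
\end{theorem}
\begin{proof}
We reduce from $\Gap(\eta)$ with $\eta=\xi/6$. Take $\rho_i=1$ and $g=0$. Each vertex is a slot of capacity $C$, where $C\ge\Delta/(\lambda\eta)$ and $T=(1-\lambda)C\ge\Delta$ are integer constants. Each slot has $C$ movements of its own, with valuation $1/C$ for it and no delay cost. Each edge has one movement, with valuation $\lambda$ and delay rate $\lambda$ in the slots of that edge. All other valuations and rates are zero.

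In the YES case, place each edge movement at a vertex of the small set that meets all edges. Fill those slots to load $T$, and all other slots to load $C$, with their own movements. Since $|E|/C\le\lambda\eta\nu$, this gives $W\ge Y:=\nu+\lambda|E|-2\lambda\eta\nu$.

In the NO case, let $X$ be the set of slots with level above $T$ in any schedule. The movement of an edge inside $X$ has value at most zero. Hence
\[
W\le(1-\lambda)\nu+\lambda|X|+\lambda\big(|E|-|X|+\eta\nu\big)=Y-\lambda(1-3\eta)\nu .
\]
Since $Y\le(1+\lambda\Delta)\nu$, the quotient of the two bounds is at most $1-\lambda(1-\xi/2)/(1+\lambda\Delta)$. The constant $\Delta$ does not depend on $\lambda$, so this is below $1-(1-\xi)\lambda$ for small $\lambda$.
\end{proof}

\section{Conclusions}\label{sec:concl}

\ECATS\ uses the congestion-prone capacity optimally when congestion is a public charge. When flights bear private delay costs, and unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial affine maximizer has a better worst-case ratio than the one that closes this capacity. An airport that can commit to a delay does strictly better. In that regime an optimal design is to try a short list of airport-wide levels and run \ECATS\ at each.

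\subsection*{Limitations and Future Research Directions}

Theorems~\ref{thm:hold} and~\ref{thm:nohold} concern affine maximizers with positive weights and lotteries over them. They do not cover all truthful mechanisms, and whether some other deterministic truthful polynomial-time mechanism beats $1-\lambda$ without holding remains open. Their proofs use capacities that grow with the number of slots, and the proof of Theorem~\ref{thm:nohold} uses delay rates that differ between slots. Removing either feature would be of interest. For linear delay costs with holding and $\lambda>1/2$, we only place the threshold between $\beta(\lambda)$ and $1/(1+\lambda)$. Finally, our bounds describe the worst case, and we have not evaluated the mechanisms on airport data.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
This is the usual argument for weighted VCG payments. Evaluate $W$ with the true type of $i$ and the reports of the others. If the mechanism returns $o$, the utility of $i$ is $(W(o)-W_{-i})/\rho_i$. Neither the range nor $W_{-i}$ depends on the report of $i$, and a truthful report makes $o$ a maximizer of this $W$. So the mechanism is truthful. The maximum is at least $W_{-i}$, which gives individual rationality.

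For a fixed level vector, replace slot $j$ by $\ell_j$ seats. Join movement $i$ to each of them by an edge of weight $\rho_i(v_{ij}-D_{ij}(\ell_j-T_j))$, reduced by $g$ for all but $T_j$ of the seats. Some maximum-weight matching uses the unreduced seats of each slot first, so the maximum weight equals the best $W$ at these levels. Maximum-weight bipartite matching is strongly polynomial. The allocation and the payments need $(m+1)|\Theta|$ such matchings, and $|\Theta|\le\sum_jC_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
For $\mathcal V\subseteq\mathcal W$, let $s(\mathcal V)$ count its cubes, including the empty cube when $\mathcal V\ne\emptyset$. By assumption, $s(\mathcal W)\le(n|\Lambda|^2+1)^d$. Let $\mathcal V_{j,a}$ be the set of words of $\mathcal V$ with letter $a$ at position $j$. If $a$ is positive and $b$ is negative, then
\begin{equation}\label{eq:halve}
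s(\mathcal V_{j,a})+s(\mathcal V_{j,b})\le s(\mathcal V).
\end{equation}
Indeed, a cube of either subfamily is a cube of $\mathcal V$ that avoids $j$. A cube of both gives a further cube of $\mathcal V$, by adding position $j$ with the letters $a,b$.

Read a word $\omega\in\mathcal W$ from left to right, starting with $\mathcal V=\mathcal W$. At position $j$, guess ``positive'' if some positive letter $a$ has $s(\mathcal V_{j,a})>s(\mathcal V)/2$, and guess ``negative'' otherwise. If $\omega_j$ has the opposite sign, record $(j,\omega_j)$, correct the guess, and replace $\mathcal V$ by $\mathcal V_{j,\omega_j}$.

By the guessing rule and \eqref{eq:halve}, each correction at least halves $s(\mathcal V)$. Since $\omega$ stays in $\mathcal V$, there are at most $d\log_2(n|\Lambda|^2+1)$ corrections. The set of positions whose final guess is positive fits $\omega$, and it is determined by the record. The number of possible records is at most $(n|\Lambda|+1)^{d\log_2(n|\Lambda|^2+1)}$, which gives the bound.
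\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drc}]
Put $c'=c^{4r}$ and $q=\lfloor\ln|J|/(3\ln(1/c))\rfloor$. For large $|J|$ we have $|J|^{-1/3}\le c^q\le|J|^{-1/4}$. Draw $q$ elements of $F$ independently and uniformly, and let $J_0$ be the set of indices whose $\Gamma_j$ contains all of them. The expected size of $J_0$ is at least $|J|^{2/3}$.

Call a set of $r$ indices poor if their sets share fewer than $c'|F|$ elements. A poor set lies in $J_0$ with probability at most $(c')^q\le|J|^{-r}$. So the expected number of poor sets in $J_0$ is at most one. Deleting one index from each leaves, for some draw, at least $|J|^{2/3}-1\ge\sqrt{|J|}$ indices with no poor set.
\end{proof}

\end{document}
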